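# Online PCA with High-Probability Minimax Regret in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online principal component analysis and online variance minimization in dimension $d$, on an arbitrary sequence of $T$ matrices fixed in advance. Algorithms known to reach the minimax regret with high probability store a $d\times d$ matrix. Guarantees on the expected regret require less memory, but repetition does not readily amplify them, because regret can be very negative. We show that regret $O(\sqrt{T\log(d/\delta)})$ is achievable with probability $1-\delta$ using $O(\log T\log(1/\delta))$ vectors and as many matrix-vector products per round. We also show that $O(1/\varepsilon)$ vectors, a number independent of $d$, $T$ and $\delta$, give regret $T^{1/2+\varepsilon}$ with high probability, up to logarithmic factors. In contrast, a single run of Oja's algorithm with a small random step size can have linear regret with probability $\Omega(1/\log T)$, whatever the law of the step size. Both upper bounds extend to $k$ components, and the first adapts to small losses. They follow from a growth estimate for subharmonic functions, which shows that a bound on the expected regret survives clipping.

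## 1 Introduction

Principal component analysis (PCA) is often applied to streams whose dimension $d$ is too large for a $d\times d$ matrix to be stored. For i.i.d. data, Oja's algorithm [1] finds the leading direction with one vector of memory. Online PCA drops the statistical assumption. In each of $T$ rounds the learner commits to a unit vector $x_t$ and then sees a symmetric matrix $G_t$ with $\|G_t\|\le1$. Its regret is
$$\lambda_{\max}\Big(\sum_t G_t\Big)-\sum_t x_t^TG_tx_t.\tag{1}$$
Matrix multiplicative weights attains the minimax order $\sqrt{T\log d}$ [2, 3, 4], but it stores and diagonalizes a $d\times d$ matrix. Several authors have asked whether this cost can be brought down towards that of Oja's algorithm [5, 6, 7].

A learner with sublinear regret must randomize, so the question has two versions. The first concerns the expected regret, for which linear memory was recently shown to suffice [8]. The second asks that the regret be small in the execution one actually observes, with probability $1-\delta$.

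Passing from the first to the second is not routine. An online learner may beat every fixed vector by a margin of order $T$, so a small mean can hide a large typical regret behind a rare windfall. From a mean of order $\sqrt T$, Markov's inequality only gives probability of order $T^{-1/2}$ for a regret of that order. Boosting this by repetition takes about $\sqrt T$ copies. Periodic restarts with Hoeffding's inequality preserve the memory, but give regret $T^{3/4}$.

**Main contributions:** We settle the high-probability version of the question, up to logarithmic factors in the memory.

- We show that one run of Oja's algorithm with a small constant step size cannot have a high-probability guarantee, however its step size and starting point are randomized (Theorem 3.1).
- We construct a pair of runs whose expected-regret bound remains valid after clipping at any scale (Theorem 4.1). Such a pair succeeds with probability $\Omega(1/\log T)$ instead of $T^{-1/2}$.
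- We obtain regret $O(\sqrt{T\log(d/\delta)})$ with probability $1-\delta$ from $O(\log T\log(1/\delta))$ vectors, with versions for $k$ components and for small losses (Theorem 5.1 and Corollary 5.2).
- We show that $4J$ runs give high-probability regret $T^{\frac12+\frac1{4J+2}}$ up to logarithmic factors. Hence memory $O(d)$ suffices for every exponent above $1/2$ (Theorem 6.1).

Sec. 2 sets up the problem, and Sec. 3 treats a single run. Sec. 4 states the clipping inequality, from which Secs. 5 and 6 derive the two algorithms. The proofs are in the appendix.

**Related works:** Warmuth and Kuzmin [2, 3] introduced online PCA and online variance minimization, and Nie, Kotłowski and Warmuth [4] determined the minimax rates. Hazan, Kale and Warmuth [5] asked whether the eigendecomposition can be avoided. Perturbed-leader methods avoid it at the price of a polynomial dependence on $d$ [9].

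The best high-probability guarantees we know are those of Allen-Zhu and Li [10] and of Carmon, Duchi, Sidford and Tian [11]. The latter prove regret $\sqrt{6T\log(4d)}+\sqrt{2T\log(1/\delta)}$. Both methods keep the cumulative matrix and multiply it by about $T^{1/4}$ vectors per round. We obtain the same order of regret with logarithmically many products, involving the current matrix only. The guarantee of [11] also covers adaptive adversaries, which ours does not.

Garber [6] proved high-probability bounds in linear memory for a perturbed spiked-covariance model with a warm start, and asked about general oblivious sequences [7]. A deterministic constant step size was recently shown to fail on such sequences [12]. Closest to our work is [8], which reaches nearly optimal regret with one vector, one scalar and one product per round, and also treats $k$ components. To our knowledge, guarantees of this kind have so far held only in expectation. A similar gap between expectation and deviation is known in statistical aggregation [13].

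Several of our tools come from elsewhere. Bounding the growth of a matrix product by complexifying a parameter is Herman's method [14]. Our bound on the unclipped mean is an online form of the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [15], and we do not claim it as a contribution. The area estimate adapts an argument of Domar [16]. Using a short-horizon learner to limit the losses of a long-horizon one resembles the width reduction of Peng and Zhang [17]. Our contribution is the clipping inequality and the high-probability bounds that follow from it.

## 2 Problem formulation

Let $1\le k<d$, $T\ge2$ and $0<\delta\le1/2$. Real symmetric $d\times d$ matrices $L_1,\dots,L_T$ with $0\preceq L_t\preceq I$ are fixed in advance. Before seeing $L_t$, the learner chooses a real orthogonal projector $P_t$ of rank $r$, and it then pays $\operatorname{tr}(P_tL_t)$. We treat two problems together.

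- **Variance minimization.** Here $r=k$, and we set $b=k$. Problem (1) is the case $k=1$, $L_t=(I-G_t)/2$.
- **PCA.** Here $\operatorname{tr}L_t\le1$ and $r=d-k$, and we set $b=1$. The loss is the reconstruction error of the $k$-dimensional subspace $\ker P_t$.

In both cases the losses lie in $[0,b]$. The regret is
$$R=\sum_t\operatorname{tr}(P_tL_t)-L^*,$$
where $L^*$ is the sum of the $r$ smallest eigenvalues of $\sum_tL_t$. We write
$$H=k\log(ed/k),\qquad \nu=\lceil\log T\rceil,\qquad K=300\nu,$$
and note that $H\ge b$. The letters $c,C$ denote positive absolute constants. Memory is counted in real numbers and arithmetic is exact. The matrix $L_t$ is accessed only during round $t$, through products with vectors.

**Runs.** Let $q(w)=1-w+w^2$ for variance minimization and $q(w)=1/(1+w)$ for PCA. Let
$$D_\rho=\{\zeta\in\mathbb C:\ |\zeta|\le\rho,\ \operatorname{Re}\zeta\ge0\}.$$
A *run* with step size $\zeta\in D_{1/4}$ starts from a uniformly random $r$-dimensional subspace $\mathcal V_1\subset\mathbb C^d$ and updates
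$$\mathcal V_{t+1}=q(\zeta L_t)\,\mathcal V_t.$$
Its loss in round $t$ is $\operatorname{tr}(Q_tL_t)\in[0,b]$, where $Q_t$ is the orthogonal projector onto $\mathcal V_t$.

For variance minimization we store an orthonormal basis of $\mathcal V_t$. For PCA we store one of $\mathcal V_t^\perp$, which follows Oja's update $\mathcal V_{t+1}^\perp=(I+\bar\zeta L_t)\mathcal V_t^\perp$. A run therefore uses $O(dk)$ memory. Each round costs it at most $4k$ real matrix-vector products and $O(dk^2)$ other operations.

The losses of all runs are controlled by one function of the step size. Below, $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

**Lemma 2.1.** *Consider a sequence $L_1,\dots,L_n$ with optimal loss $L^*$, and put*
$$F(\zeta)=q(\zeta L_n)\cdots q(\zeta L_1),\qquad v(\zeta)=L^*\operatorname{Re}\zeta+\sum_{i=1}^r\log\sigma_i(F(\zeta)).$$

*(a) The function $v$ is continuous on $D_{1/4}$ and subharmonic in its interior. It satisfies $v(\zeta)\le L^*\operatorname{Re}\zeta$, and $v(x)=O(x^2)$ as $x\downarrow0$.*

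*(b) For each $\zeta\in D_{1/4}$, with $\xi=\operatorname{Re}\zeta$, the total loss $\ell$ of the run satisfies*
$$\xi\,[L^*-(1-2\xi)\ell]\ge v(\zeta)-Z,\tag{2}$$
*where $Z\ge0$ and the mean of $Z$ over $\mathcal V_1$ is at most $H/2$.*

**Aggregation.** We combine $M$ experts with the ML-Prod rule of Gaillard, Stoltz and van Erven [18]. Expert $e$ has losses $\ell_{t,e}\in[0,b]$ and a rate $\eta_e\in(0,1/2]$. Starting from $w_{1,e}=1$, set
$$p_{t,e}=\frac{\eta_ew_{t,e}}{\sum_{e'}\eta_{e'}w_{t,e'}},\qquad \hat\ell_t=\sum_ep_{t,e}\ell_{t,e},\qquad w_{t+1,e}=w_{t,e}\Big(1+\eta_e\frac{\hat\ell_t-\ell_{t,e}}b\Big).$$
Only differences of losses enter the update, so $\operatorname{tr}L_t$ is never needed.

**Lemma 2.2.** *For every expert $e$, the total losses satisfy*
$$\hat\ell-\ell_e\le\eta_e(\hat\ell+\ell_e)+\frac{b\log M}{\eta_e}.$$

Lemmas 2.1 and 2.2 are proved in Appendices A.1 and A.2.

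**Real predictions.** To play, draw a run according to its probability $p_{t,e}$, and let $U\in\mathbb C^{d\times k}$ be its stored basis. The real matrix $\operatorname{Re}(UU^*)$ has trace $k$, rank at most $2k$ and eigenvalues in $[0,1]$. It has the same inner product with $L_t$ as $UU^*$, and a thin SVD of $[\operatorname{Re}U,\operatorname{Im}U]$ diagonalizes it.

Lay its eigenvalues end to end on $[0,k)$ and draw $\tau$ uniformly in $[0,1)$. Keep the $k$ eigenvectors whose segments contain $\tau,\tau+1,\dots,\tau+k-1$. The projector onto their span has mean $\operatorname{Re}(UU^*)$. We play this projector, or its complement in the case of PCA.

These draws affect neither the runs nor the weights. Conditionally on the runs, the losses actually paid are therefore independent, lie in $[0,b]$, and have means $\hat\ell_t$.

## 3 Failure of a Single Run

We first show that randomizing the step size of Oja's algorithm cannot by itself give a high-probability bound.

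**Theorem 3.1.** *There are $c,c_0>0$ such that the following holds for all large $T$. Let $(\zeta,z_1)\in\mathbb C\times(\mathbb C^2\setminus\{0\})$ have any law with*
$$\mathbb P(\operatorname{Re}\zeta>0,\ |\zeta|\le c_0)\ge1/2.$$
*Let $z_{t+1}=(I+\zeta L_t)z_t$ and $x_t=z_t/|z_t|$. Then there is a fixed sequence of real rank-one projectors $L_t$ for which*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tL_t\Big)-\sum_tx_t^*L_tx_t\ge cT\Big)\ge\frac c{\log T}.$$

Real step sizes and real starting points are included. The proof, in Appendix A.3, builds a list of $O(\log T)$ periodic sequences such that every small step size fails on one of them.

## 4 The Expected Regret after Clipping

Fix a scale $\eta\in(0,1/16]$. A *pair* of scale $\eta$ consists of two independent runs.

- The *arc run* has step size $\eta e^{i\theta}$, where $\theta$ has density $\frac2\pi\cos^2\theta$ on $(-\frac\pi2,\frac\pi2)$.
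- The *area run* has a step size drawn uniformly, with respect to area, from $D_{4\eta}\setminus D_{2\eta}$.

Each step size is independent of the starting subspace. If $\ell_{\min}$ is the smaller of the two total losses, the *surplus* of the pair is
$$Y=\eta\,[L^*-(1-8\eta)\ell_{\min}].$$
For $a>0$ define the clipped value
$$\operatorname{clip}_a(y)=\min\{\max\{y,-a\},\,(K-1)a\}.$$

**Theorem 4.1.** *On every sequence of at most $T$ matrices, and for every $a\ge H$,*
$$\mathbb E\operatorname{clip}_a(Y)\ge-H.\tag{3}$$
*In particular, with probability at least $1/(2K)$,*
$$(1-8\eta)\,\ell_{\min}\le L^*+2H/\eta.\tag{4}$$

Thus, to offset deficits of size up to $a$, the pair never needs a windfall larger than $O(a\log T)$.

The proof, in Appendix A.4, distinguishes two cases. If $v$ has no high peak in $D_{2\eta}$, the lower bound (2) for the arc run takes no large values, and clipping does not damage its mean. If $v$ has a high peak, the region where $v$ is high extends across the surrounding half-annulus. A subharmonic function grows exponentially fast along a thin region, whereas $v$ is at most $bT$. The region must therefore fill a fraction $\Omega(1/\log T)$ of the half-annulus, and the area run finds it with that probability.

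## 5 Minimax Regret with Logarithmically Many Runs

The first algorithm aggregates $m=\lceil2K\log(2/\delta)\rceil$ independent pairs. Each run is given the scale of its pair as its rate. Put
$$\Gamma=H+b\log(\nu/\delta).$$
If a bound $\bar L\ge L^*$ is known, all pairs have scale $\eta_*=\min\{1/16,\sqrt{\Gamma/\bar L}\}$. One may always take $\bar L=bT$. To adapt to an unknown $L^*$, we instead use $m$ pairs at each scale $2^{-j}/16$, for $0\le j\le\lceil\log_2T\rceil$.

**Theorem 5.1.** *Given $\bar L\ge L^*$, the algorithm uses $O(\log T\log(1/\delta))$ runs, and with probability at least $1-\delta$,*
$$R\le C\big(\sqrt{\bar L\,\Gamma}+\Gamma\big).$$
*The version with all scales uses $O(\log^2T\log(1/\delta))$ runs and satisfies the same bound with $\bar L=L^*$.*

**Corollary 5.2.** *For problem (1), regret $C\sqrt{T\log(d/\delta)}$ is achievable with probability at least $1-\delta$, using $O(d\log T\log(1/\delta))$ memory and $O(\log T\log(1/\delta))$ matrix-vector products per round.*

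Both statements are proved in Appendix A.5. Corollary 5.2 matches the regret bound of [11] up to a constant, for all $d$, $T$ and $\delta$.

For variance minimization with $k\le d/2$, Theorem 5.1 gives the minimax order $k\sqrt{T\log(ed/k)}$ of [4], plus a confidence term $k\sqrt{T\log(\nu/\delta)}$. For PCA with $\operatorname{tr}L_t\le1$, its leading term is $\sqrt{L^*k\log(ed/k)}$. This exceeds the best bound with unrestricted memory [4] by a factor $\sqrt{\log(ed/k)}$.

Corollary 5.2 also yields a one-pass test for drift in an unknown direction, in near-linear memory. Raise an alarm when $\sum_tx_t^TG_tx_t>\sqrt{2T\log(1/\delta)}$. If the $G_t$ are martingale differences independent of the learner's randomness, Azuma's inequality bounds the probability of an alarm by $\delta$. On any fixed sequence with $\lambda_{\max}(\sum_tG_t)\ge C'\sqrt{T\log(d/\delta)}$, for a large enough constant $C'$, the alarm is raised with probability at least $1-\delta$. A bound on the expected regret would not give this power.

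## 6 Regret with a Constant Number of Runs

Inequality (3) holds at every clipping level. This allows us to obtain confidence from repetition in time instead of repetition in memory.

**Theorem 6.1.** *For every integer $J\ge1$ there is an algorithm that keeps at most $4J$ runs at any time, uses $O(Jdk)$ memory, and satisfies, with probability at least $1-\delta$,*
$$R\le C\sqrt{bH}\;T^{\frac12+\frac1{4J+2}}\,\log T\,\log(T/\delta).$$

To describe the algorithm, pad the sequence with zero matrices so that $T$ is a power of two. Let $\lambda=\log(2T/\delta)$. Let $B$ and then $N$ be the smallest powers of two with
$$B\ge T^{1/(2J+1)},\qquad N\ge16K^2\lambda^2B.$$
We call the following procedure on the whole horizon. On an interval of length $n$, a power of two, it acts as follows.

1. If $n\le256NH/b$, it proposes a fixed coordinate projector. We call such a call *trivial*.
2. Otherwise it cuts the interval into $N$ blocks of length $n'=n/N$ and sets $\eta=\sqrt{H/(bn')}\le1/16$.
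3. In each block it starts a new aggregation of five experts, all with rate $\eta$. Four are the runs of two fresh pairs of scale $\eta$. The fifth, the *fallback*, cuts the block into $B'=\min\{B,n'\}$ equal pieces and calls the procedure on each piece.

The resulting proposal is a convex combination of the active runs and a coordinate projector. It is turned into a prediction as in Sec. 2.

The fallback limits how much a block can lose, and Theorem 4.1 lets us disregard large gains. Following the better of two pairs then earns a bonus that absorbs the variance. As a result, the deviation over $N$ blocks is only logarithmically larger than the range of a single block. The proof is in Appendix A.6.

With $J=\lceil\log_2T\rceil$, the regret is $\sqrt{bHT}$ up to logarithmic factors, and the number of runs does not depend on $\delta$. We do not know whether a constant number of runs can reach the exponent $1/2$ itself.

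## Appendix A Proofs and Technical Lemmas

Besides the mean value inequality, we use two standard facts from potential theory [19].

- The logarithm of the norm of a holomorphic matrix function is subharmonic.
- Let a subharmonic function be bounded above on a bounded domain, with nonpositive upper limit at all but finitely many boundary points. Then it is nonpositive. We call this the extended maximum principle.

### A.1 Proof of Lemma 2.1

Let $|w|\le1$ and $x=\operatorname{Re}w\ge0$. Then
$$|1-w+w^2|^2=1-2x+4x^2-|w|^2+|w|^4-2x|w|^2,\qquad |1+w|^{-2}\le\frac1{1+2x}.$$
Both quantities are at most $1-2x+4x^2$. Put $M_t=q(\zeta L_t)$. Since $L_t^2\preceq L_t$, we obtain for $\zeta\in D_{1/4}$
$$M_t^*M_t\preceq I-2\xi(1-2\xi)L_t\preceq I.\tag{A.1}$$

*Part (a).* Let
$$u=\sum_{i\le r}\log\sigma_i(F)=\log\|\wedge^rF\|.$$
The matrix $F(\zeta)$ is holomorphic and invertible for $|\zeta|<1$. Hence $u$ is continuous and subharmonic, and so is $v$. By (A.1) we have $u\le0$ on $D_{1/4}$, which gives $v\le L^*\operatorname{Re}\zeta$.

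As $x\downarrow0$ we have $F(x)=I-x\sum_tL_t+O(x^2)$. Weyl's inequality for singular values then gives $u(x)=-xL^*+O(x^2)$, that is, $v(x)=O(x^2)$.

*Part (b).* For a $d\times r$ matrix $A$ write $\operatorname{vol}(A)=\det(A^*A)^{1/2}$. Let $U_t$ be an orthonormal basis of $\mathcal V_t$. By (A.1) and the inequality $\log\det X\le\operatorname{tr}(X-I)$ for $X\succ0$,
$$\log\operatorname{vol}(M_tU_t)\le-\xi(1-2\xi)\operatorname{tr}(Q_tL_t).$$
Volumes multiply along the run, so $\log\operatorname{vol}(FU_1)\le-\xi(1-2\xi)\ell$. This is (2), with
$$Z=u-\log\operatorname{vol}(FU_1)\ge0.$$

Let $V$ contain the top $r$ right singular vectors of $F$. Since $F^*F\succeq V\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)V^*$, we have $Z\le-\log|\det(V^*U_1)|$.

Realize $\mathcal V_1$ as the range of a standard complex Gaussian $d\times r$ matrix $A$. Then
$$|\det(V^*U_1)|^2=\frac{\operatorname{vol}(V^*A)^2}{\operatorname{vol}(A)^2}.$$
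By Gram–Schmidt, the numerator is a product of Gamma variables of shapes $1,\dots,r$. The denominator is a product of Gamma variables of shapes $d-r+1,\dots,d$. Raising a shape from $j$ to $j+1$ raises the mean logarithm by $1/j$. Since one of $r$ and $d-r$ equals $k$,
$$2\,\mathbb EZ\le\sum_{j=1}^r\sum_{i=1}^{d-r}\frac1{i+j-1}\le\sum_{l=1}^{d-1}\frac{\min\{l,k\}}l\le k+k\log\frac dk=H.\qquad\square$$

### A.2 Proof of Lemma 2.2

Put $y_{t,e}=(\hat\ell_t-\ell_{t,e})/b\in[-1,1]$. By the choice of $p_t$, we have $\sum_e\eta_ew_{t,e}y_{t,e}=0$. The weights thus stay positive and always sum to $M$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log M\ge\eta_e\sum_ty_{t,e}-\eta_e^2\sum_ty_{t,e}^2.$$
The claim follows from $y_{t,e}^2\le|y_{t,e}|\le(\hat\ell_t+\ell_{t,e})/b$. $\square$

### A.3 Proof of Theorem 3.1

We construct $O(\log T)$ sequences such that every $(\zeta,z_1)$ with $\operatorname{Re}\zeta>0$ and $|\zeta|\le c_0$ has regret at least $cT$ on one of them. The theorem then follows by the pigeonhole principle.

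**Reduction to reflections.** Write $G_t=2L_t-I$ and $\alpha=\frac12\log(1+\zeta)$. Then $\operatorname{Re}\alpha>0$, $|\alpha|\le|\zeta|$ and $I+\zeta L_t=e^\alpha e^{\alpha G_t}$. Twice the regret equals $\|\sum_tG_t\|-\sum_tx_t^*G_tx_t$.

By Jensen's inequality, $\log|e^{\alpha G}x|\ge\operatorname{Re}\alpha\cdot x^*Gx$ for every unit vector $x$. Hence, for every $t'$,
$$\operatorname{Re}\alpha\sum_{t\le t'}x_t^*G_tx_t\le\log\|e^{\alpha G_{t'}}\cdots e^{\alpha G_1}\|.\tag{A.2}$$

**One period.** Let
$$S_\psi=\begin{pmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{pmatrix},\qquad W=e^{wS_{-\psi}}e^{wS_0}e^{wS_\psi}.$$
We take $\psi$ near $\pi/2$ and parametrize it by $\beta=1+2\cos\psi$, so that $S_\psi+S_0+S_{-\psi}=\beta S_0$.

For $(w,\beta)$ near $(0,1)$, the matrix $(W-I)/w$ is analytic and has simple eigenvalues near $\pm1$. Since $\det W=1$, we can write
$$W=V\operatorname{diag}(e^\gamma,e^{-\gamma})V^{-1},$$
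where $\gamma=\beta w+O(w^2)$ is analytic and $V$ is smooth with unit columns.

When $\operatorname{Re}w=0$, the matrix $W$ is unitary, so $\operatorname{Re}\gamma=0$ and $V$ is unitary. It follows that
$$f(w,\beta)=\frac{\operatorname{Re}\gamma}{\operatorname{Re}w}-\beta$$
extends real-analytically across $\operatorname{Re}w=0$, and that $\log(\|V\|\|V^{-1}\|)\le C|\operatorname{Re}w|$. On a small enough neighborhood we also have $\beta+f>0$. There, for $\operatorname{Re}w>0$ and all integers $j\ge0$,
$$\log\|W^j\|\le\big(j(\beta+f)+C\big)\operatorname{Re}w.\tag{A.3}$$

**A bad period for each direction.** A product of three plane reflections is traceless. Expanding $\frac12\operatorname{tr}W$ therefore gives
$$\cosh\gamma=\cosh w\,\Big(1+\frac{\beta^2-1}2\sinh^2w\Big).$$
At $\beta=1$ this yields $\gamma=w$ and $\partial_\beta\gamma=\frac12\sinh2w$. With $w=x+iy$, we get
$$f(w,1)=0,\qquad \partial_\beta f(w,1)=\frac{\sinh2x}{2x}\cos2y-1.$$

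The last expression is analytic along each ray from the origin and is not identically zero on it. Indeed, it is positive on the positive real axis, and it takes the value $-1$ on every non-real ray. So for each $\theta\in[-\frac\pi2,\frac\pi2]$ there are a small $\rho>0$ and a $\beta$ near $1$ with $f(\rho e^{i\theta},\beta)<0$.

By compactness, there are $\epsilon\in(0,1)$ and finitely many pairs $(\rho_l,\beta_l)$ such that each $\theta$ has an index $l$ with
$$f(\rho e^{i\theta},\beta_l)\le-\epsilon\qquad\text{for all }\rho\in[\rho_l,(1+\epsilon)^2\rho_l].\tag{A.4}$$

**The list.** For each $l$, and each $n\le T$ of the form $\lceil(1+\epsilon)^h\rceil$ with $h\in\mathbb N$, include the periodic sequence that repeats $S_\psi$, then $S_0$, then $S_{-\psi}$, each $n$ times, with $\beta=\beta_l$. Include also the two constant sequences $\pm S_0$. The list has $O(\log T)$ members.

Take $c_0=\epsilon\min_l\rho_l$. Given $\alpha$, choose $l$ as in (A.4) for $\theta=\arg\alpha$. Since $\rho_l/|\alpha|\ge1/\epsilon$, some integer $n=\lceil(1+\epsilon)^h\rceil$ satisfies $n|\alpha|\in[\rho_l,(1+\epsilon)^2\rho_l]$.

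Suppose first that $|\alpha|\ge C_1/T$, for a large constant $C_1$. Then $n\le CT/C_1$, so the corresponding sequence is on the list. Apply (A.2)–(A.4) with $w=n\alpha$ to its $j=\lfloor T/(3n)\rfloor$ complete periods. At most $3n$ rounds remain, so twice the regret is at least
$$(jn\beta-3n)-\big(jn(\beta-\epsilon)+Cn+3n\big)=\epsilon jn-(C+6)n\ge\epsilon T/6.$$

If instead $|\alpha|<C_1/T$, take the constant sequence $G=\pm S_0$ for which $x_1^*Gx_1\le0$. Then $x_t^*Gx_t\le\tanh(2t\operatorname{Re}\alpha)\le\tanh(2C_1)$. Twice the regret is thus at least $(1-\tanh2C_1)T$. $\square$

### A.4 Proof of Theorem 4.1

The proof relies on three estimates, which we state first.

**Lemma A.1.** *Let $v$ be continuous on $D_{4\eta}$ and subharmonic in its interior. Suppose that $v\le0$ on the imaginary axis and that $v(x)=o(x)$ as $x\downarrow0$. Let $s>0$, and let $\nu\ge1$ be an integer.*

*(i) We have $\int_{-\pi/2}^{\pi/2}v(\eta e^{i\theta})\cos\theta\,d\theta\ge0$.*

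*(ii) If $v\le2s$ on $D_{2\eta}$, then $v(\eta e^{i\theta})\le2s\cos\theta$ for $|\theta|\le\pi/2$.*

*(iii) If $\max_{D_{2\eta}}v>2s$ and $v\le se^\nu$ on $D_{4\eta}$, then $\{v>s\}$ covers at least a fraction $1/(6e\nu)$ of $D_{4\eta}\setminus D_{2\eta}$.*

*Proof.* (i) This is a form of Carleman's formula. Let $g$ be the Poisson integral, on the disc $|\zeta|<\eta$, of the function equal to $v(\zeta)$ on the right semicircle and to $-v(-\bar\zeta)$ on the left one. Then $g$ is bounded, vanishes on the imaginary axis, and has boundary values $v$ on the open right semicircle. The extended maximum principle gives $v\le g$ in the right half-disc. Therefore
$$0=\lim_{x\downarrow0}\frac{v(x)}x\le\partial_xg(0)=\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}v(\eta e^{i\theta})\cos\theta\,d\theta.$$

(ii) Consider
$$\omega(\zeta)=\frac2\pi\arg\frac{2\eta+i\zeta}{2\eta-i\zeta}=\frac2\pi\arctan\frac{4\eta\operatorname{Re}\zeta}{4\eta^2-|\zeta|^2}.$$
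This function is bounded and harmonic inside $D_{2\eta}$. Its boundary values are $0$ on the open diameter and $1$ on the open arc. Hence $v\le2s\,\omega$. It remains to note that
$$\omega(\eta e^{i\theta})\le\frac8{3\pi}\cos\theta\le\cos\theta.$$

(iii) The function $g=\max\{v-s,0\}$ vanishes near the imaginary axis. Its extension by zero is thus continuous on the disc $|\zeta|\le4\eta$ and subharmonic inside. Let
$$\mu(\rho)=\max_{|\zeta|\le\rho}g.$$
This maximum is attained on the circle $|\zeta|=\rho$. By assumption, $\mu(2\eta)>s$ and $\mu(4\eta)\le se^\nu$.

Put $h=\eta/\nu$ and $\rho_j=2\eta+2jh$ for $0\le j\le\nu$. Let $A_j$ be the area of $\{g>0\}$ in the annulus $\rho_{j-1}<|\zeta|<\rho_j$. Take a maximizer of $g$ on the middle circle of this annulus, and apply the mean value inequality on the disc of radius $h$ around it. This gives
$$\mu(\rho_{j-1})\le\mu(\rho_{j-1}+h)\le\frac{A_j}{\pi h^2}\,\mu(\rho_j).$$
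Multiplying over $j$ and using the arithmetic–geometric mean inequality,
$$e^{-\nu}\le\frac{\mu(2\eta)}{\mu(4\eta)}\le\Big(\frac{\sum_jA_j}{\nu\pi h^2}\Big)^\nu.$$
Hence $\sum_jA_j\ge\pi\eta^2/(e\nu)$. The half-annulus has area $6\pi\eta^2$, which gives the claim. $\square$

*Proof of Theorem 4.1.* Put
$$p=\frac1{33\nu},\qquad s=H+\frac{4a}p.$$
Then $2s\le266\nu a\le(K-1)a$.

By Lemma 2.1(a), the function $v$ satisfies the standing hypotheses of Lemma A.1. On $D_{4\eta}$ it also satisfies $v\le L^*/4\le bT\le se^\nu$.

Each run of the pair has $0<\xi\le4\eta$ almost surely. Since losses are nonnegative, (2) gives, for either run,
$$Y\ge\frac\eta\xi\,\big(v(\zeta)-Z\big).\tag{A.5}$$

*Case 1: $v\le2s$ on $D_{2\eta}$.* For the arc run, the right side of (A.5) is
$$W=\frac{v(\eta e^{i\theta})-Z}{\cos\theta}.$$
By Lemma A.1(ii) and $Z\ge0$, we have $W\le2s\le(K-1)a$. Together with $W\le Y$, this gives $\operatorname{clip}_a(Y)\ge W$. By Lemma A.1(i) and Lemma 2.1(b),
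$$\mathbb EW\ge\frac2\pi\int_{-\pi/2}^{\pi/2}\Big(v(\eta e^{i\theta})-\frac H2\Big)\cos\theta\,d\theta\ge-\frac{2H}\pi\ge-H.$$

*Case 2: $\max_{D_{2\eta}}v>2s$.* By Lemma A.1(iii), the area run has $v(\zeta)>s$ with probability at least $1/(6e\nu)$. Given $\zeta$, Markov's inequality gives $Z\le H$ with probability at least $1/2$. Both events hold with probability at least $1/(12e\nu)\ge p$.

On their intersection, (A.5) gives $Y\ge(s-H)/4=a/p$. Since $a/p\le(K-1)a$,
$$\mathbb E\operatorname{clip}_a(Y)\ge p\cdot\frac ap-a=0.$$
This proves (3).

For (4), take $a=2H$ and note that
$$\operatorname{clip}_{2H}(Y)\le-2H+2KH\,\mathbf 1\{Y>-2H\}.$$
By (3), $\mathbb P(Y>-2H)\ge1/(2K)$. On this event (4) holds. $\square$

### A.5 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* In the version with all scales, define $\eta_*$ with $\bar L=L^*$. Since $L^*\le bT\le\Gamma T$, the grid contains a scale $\eta\in[\eta_*/2,\eta_*]$. In the version with known $\bar L$, take $\eta=\eta_*$. In both versions $\eta$ is not random, and the number $M$ of runs satisfies $b\log(2M/\delta)\le C\Gamma$.

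By Theorem 4.1, the probability that none of the $m$ pairs of scale $\eta$ satisfies (4) is at most $e^{-m/(2K)}\le\delta/2$. Outside this event, Lemma 2.2 gives
$$\hat\ell\le\frac{1+\eta}{(1-\eta)(1-8\eta)}\Big(L^*+\frac{2H}\eta\Big)+\frac{b\log M}{\eta(1-\eta)}\le L^*+C\Big(\eta L^*+\frac\Gamma\eta\Big).$$
By the choice of $\eta$, we get $\hat\ell\le L^*+C(\sqrt{\bar L\Gamma}+\Gamma)$. In particular $\hat\ell\le C(\bar L+\Gamma)$.

Now condition on the runs. By Bernstein's inequality, with probability at least $1-\delta/2$ the total loss paid is at most
$$\hat\ell+\sqrt{2b\hat\ell\log(2/\delta)}+b\log(2/\delta).$$
The last two terms are at most $C(\sqrt{\bar L\Gamma}+\Gamma)$. $\square$

*Proof of Corollary 5.2.* If $\nu\le d$, apply Theorem 5.1 with $k=1$, $L_t=(I-G_t)/2$ and $\bar L=T$. The regret (1) equals $2R$, and $\Gamma\le C\log(d/\delta)$. The additive term $\Gamma$ can be dropped, because $R\le T$ and $\min\{\Gamma,T\}\le\sqrt{T\Gamma}$.

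If $\nu>d$, the stated budget suffices to read each $G_t$ with $d$ products and to store $\sum_tG_t$. We can then run the algorithm of [11]. Its regret is at most $\sqrt{6T\log(4d)}+\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. $\square$

### A.6 Proof of Theorem 6.1

We first quantify the bonus obtained from two independent copies.

**Lemma A.2.** *Let $W,W'$ be i.i.d. with values in an interval of length $S$, and let $X=\max\{W,W'\}$. Then*
$$\mathbb Ee^{-X/(2S)}\le e^{-\mathbb EW/(2S)}.$$

*Proof.* By translation assume $\mathbb EW=0$, so that $|X|\le S$. We have
$$\mathbb EX=\tfrac12\mathbb E|W-W'|\ge\frac{\mathbb E(W-W')^2}{2S}=\frac{\mathbb EW^2}S,\qquad \mathbb EX^2\le2\,\mathbb EW^2.$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-X/(2S)}\le1-\frac{\mathbb EW^2}{2S^2}+\frac{2\,\mathbb EW^2}{4S^2}=1.\qquad\square$$

We now prove the theorem in four steps.

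**Memory.** Give the initial call depth $0$. A call at depth $j$ has length $\max\{1,T/(NB)^j\}$. At depth $J$ this is at most $\max\{1,T/B^{2J}\}\le B\le N$, so the call is trivial. Hence at most $J$ nontrivial calls are active at any time. Each holds four runs and $O(1)$ scalars.

**The good event.** Put
$$\kappa=26\sqrt N,\qquad a=\kappa\sqrt B\,H\ge H.$$
Consider a nontrivial call. Let $Y_i,Y_i'$ be the surpluses of the two pairs in its $i$-th block, measured against the optimal loss $L_i^*$ of that block. Set
$$X_i=\max\{\operatorname{clip}_a(Y_i),\operatorname{clip}_a(Y_i')\}.$$

The variables $X_1,\dots,X_N$ are independent, because the matrices are fixed and the pairs are fresh. The clipping interval has length $Ka$. Theorem 4.1 and Lemma A.2 therefore give
$$\mathbb Ee^{-X_i/(2Ka)}\le e^{H/(2Ka)}.$$
By Markov's inequality, with probability at least $1-e^{-\lambda}$,
$$-\sum_{i=1}^NX_i\le NH+2Ka\lambda.\tag{A.6}$$

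The nontrivial calls occupy distinct dyadic intervals of length at least two, so there are fewer than $T$ of them. Thus (A.6) holds for all of them with probability at least $1-\delta/2$. We work on this event.

**Induction.** We claim that on each call of length $n$, the total loss of the proposals exceeds the optimal loss of the interval by at most $\kappa\sqrt{nbH}$. We use repeatedly that the regret on an interval is at most the sum of the regrets on its parts. This holds because the optimal loss is superadditive.

For a trivial call, the regret is at most $bn\le16\sqrt N\sqrt{nbH}\le\kappa\sqrt{nbH}$.

For a nontrivial call, put
$$E=\sqrt{n'bH}=\eta bn'=H/\eta.$$
In block $i$ we have three bounds.

- By induction, the fallback has regret at most $B'\kappa\sqrt{(n'/B')bH}\le\kappa\sqrt B\,E=a/\eta$.
- The better run of the first pair has regret $\ell_{\min}-L_i^*=8\eta\ell_{\min}-Y_i/\eta\le8E-Y_i/\eta$. The same holds for the second pair with $Y_i'$.
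- By Lemma 2.2, the aggregate exceeds the loss of each expert by at most $2\eta bn'+b\log5/\eta\le4E$.

The regret in block $i$ is consequently at most
$$12E-\frac{\max\{-a,Y_i,Y_i'\}}\eta\le12E-\frac{X_i}\eta.$$
Summing over the blocks and using (A.6), the regret of the call is at most
$$13NE+2K\lambda\kappa\sqrt B\,E=\Big(13\sqrt N+2K\lambda\kappa\sqrt{B/N}\Big)\sqrt{nbH}.$$
The first term in the parentheses equals $\kappa/2$. The second is at most $\kappa/2$, since $N\ge16K^2\lambda^2B$. This proves the claim.

**Sampling.** Conditionally on the runs, Hoeffding's inequality shows that the loss paid exceeds that of the proposals by at most
$$b\sqrt{T\log(2/\delta)/2}\le\kappa\sqrt{TbH},$$
with probability at least $1-\delta/2$. Hence $R\le2\kappa\sqrt{TbH}$ with probability at least $1-\delta$. Finally, $\kappa\le CK\lambda\sqrt B$ and $B\le2T^{1/(2J+1)}$, which gives the stated bound. $\square$
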